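# Exact Learning of Score Models via Finite Differences: How Many Evaluations Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference score matching trains a score network from its values alone, but it recovers the data score only as the step $\epsilon$ tends to zero. We ask whether some other finite-difference formula is exact at a fixed step. With a bounded number of evaluations per data point, the answer is no. We prove that a numerically stable loss of this kind that is always minimized at the data score must give all candidate scores the same expected value. This covers nonlinear, randomized and adaptive formulas. With a random number of evaluations, the answer is yes. For scores bounded by $M$, we give an exact convex objective that uses $2+\mathrm{Poisson}(\epsilon M/2)$ parallel evaluations. We show that this Poisson rate is optimal, including the constant, among proper losses that reach distance $\epsilon$. Finally, for formulas with $k$ evaluations, we prove that the smallest worst-case bias over densities with bounded score has order exactly $\epsilon^{2k-2}$. Padé approximants attain it.

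## 1 Introduction

A score-based model is a vector field $s_\theta$ trained to match the score $\nabla\log p$ of a data density $p$ [23]. Score matching (SM) [10] and sliced score matching (SSM) [24] identify this target exactly, but they differentiate the network with respect to its input. Denoising score matching (DSM) [25] needs no such derivative, but its target is the score of a smoothed density.

Pang et al. [19] replace the input derivatives by finite differences (FD) of step $\epsilon$. Their objective for score networks uses two evaluations, and they explain how more evaluations raise the order of approximation for smooth functions. Their consistency theorem requires $\epsilon\to0$, whereas their experiments keep $\epsilon$ fixed. This suggests a question: *can an objective built only from evaluations of the score network be exact at a fixed step, and how many evaluations does it need?*

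The fact that finitely many values do not determine a derivative does not settle this. An exact loss need not approximate any derivative, since it only needs the correct minimizer. Indeed, when the model outputs an *energy*, two evaluations suffice at every step size [5, 22]. We show that models which output a *score* behave differently.

In Sec. 3 we construct an exact objective that usually makes two evaluations and occasionally makes more. The construction combines known ideas, and our main contributions are the lower bounds that follow. In Sec. 4 we prove that the occasional extra evaluations cannot be capped, and we find the optimal Poisson rate for their number. In Sec. 5 we impose a cap of $k$ and determine the optimal order of the resulting bias. All proofs are in Appendix A.

## 2 Background

Throughout, densities on $\mathbb R^d$ are smooth and positive, and fields $s:\mathbb R^d\to\mathbb R^d$ are smooth. We write $s_p=\nabla\log p$, also for unnormalized $p$, and $\|s\|=\sup_x|s(x)|$. Let

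$$\mathcal P_M=\{p:\ \|s_p\|<M\}.$$

### 2.1 Score matching methods

Let $v$ be uniform on the sphere of radius $\epsilon$.

**Sliced score matching.** The SSM loss at a data point $x$ is
$$\epsilon^{-2}\big[v^\top\nabla s(x)v+\tfrac12(v^\top s(x))^2\big].$$

**Finite-difference SSM with variance reduction (FD-SSMVR).** For score networks, Pang et al. [19] use
$$\frac1{8d}|s(x+v)+s(x-v)|^2+\frac1{2\epsilon^2}v^\top\big(s(x+v)-s(x-v)\big).\tag{1}$$

### 2.2 Evaluation losses and their cost

An *evaluation loss* is a measurable procedure that receives one data point $x$ and a random seed $\omega$. It queries values of $s$, and each query point may depend on $x$, $\omega$ and the earlier answers. It stops after $N$ queries, with $N<\infty$ almost surely, and outputs a number $\ell$. Put
$$S(x;s)=\mathbb E_\omega[\ell],\qquad \mathcal J(s;p)=\mathbb E_{p(x)}[S(x;s)].$$
The loss is *proper* on $\mathcal P_M$ if $\mathcal J(s_p;p)\le\mathcal J(s_q;p)$ for all $p,q\in\mathcal P_M$. It is *exact* if the inequality is also strict whenever $q\ne p$.

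**Stability.** We call the loss *stable* at level $M$ if
$$V:=\sup_{x,\ \|s\|\le M}\mathbb E_\omega[\ell^2]<\infty$$
and each $S(x;\cdot)$ is continuous on $\{\|s\|\le M\}$ in the norm $\|\cdot\|$. The constant $V$ may depend arbitrarily on the step, the dimension and $M$. DSM at a fixed noise level is stable. So is Eq. (1), and so is its analogue for any higher-order FD formula at a fixed step. Stability excludes procedures that compute a derivative through arbitrarily small steps with unbounded weights (Appendix B.1).

**Poisson rate.** The mean of $N$ cannot be bounded below, because one can skip most data points and reweight the rest. A cost that is unaffected by this is
$$\tau=\limsup_{R\to\infty}\frac{\log(1+\Psi(R))}{R},\qquad \Psi(R)=\sup_{x,\ \|s\|\le M}\mathbb E_\omega\big[|\ell|\,R^N\big].\tag{2}$$
A stable loss with bounded $N$ has $\tau=0$. If $\ell$ is bounded and $N$ is a constant plus a $\mathrm{Poisson}(\lambda)$ variable, then $\tau\le\lambda$.

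## 3 An exact objective at a fixed step

Define the line integral
$$\Delta_s(x,v)=\int_0^1v^\top s(x+uv)\,du.$$
For a score, $\Delta_{s_q}(x,v)=\log q(x+v)-\log q(x)$. Substituting $\Delta_s$ for the log-density difference in minimum probability flow [22] gives
$$S(x;s)=\frac4{\epsilon^2}\,\mathbb E_v\big[e^{\Delta_s(x,v)/2}-1\big].\tag{3}$$
This is convex in $s$, and it tends to the mean SSM loss at $x$ as $\epsilon\to0$.

To estimate Eq. (3), fix $\lambda>0$ and draw $K\sim\mathrm{Poisson}(\lambda)$, whose probabilities are $\pi_j=e^{-\lambda}\lambda^j/j!$. Draw $v$ and independent uniform variables $u_0,\dots,u_K\in[0,1]$. Evaluate, in one batch,
$$\bar a=v^\top s(x-u_0v),\qquad a_i=v^\top s(x+u_iv)\quad(0\le i\le K).$$
The **Poisson FD loss** is
$$\ell=\frac1{\epsilon^2}\Big[a_0-\bar a+\frac{a_0^2+\bar a^2}{4}+\frac{c_K}{\pi_K}\Big],\tag{4}$$
where
$$c_0=0,\qquad c_1=-\frac{(a_0-a_1)^2}4,\qquad c_j=\frac4{(j+1)!}\prod_{i=0}^j\frac{a_i}2\quad(j\ge2).$$
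It is a two-point FD formula plus a correction that is computed with probability $1-e^{-\lambda}$.

**Theorem 1.** *(Exactness at every step) For all $\epsilon,\lambda>0$, the mean of Eq. (4) given $x$ is Eq. (3). For every density $p$ and field $s$,*
$$\mathcal J(s;p)-\mathcal J(s_p;p)=\frac4{\epsilon^2}\,\mathbb E_v\!\int\!\sqrt{p(x)p(x+v)}\,\Big(\cosh\frac{\Delta_{s-s_p}(x,v)}2-1\Big)dx.\tag{5}$$
*If $d\ge2$, then $s_p$ is the unique minimizer among all fields.*

*If $\lambda=\epsilon M/2$, the loss is uniformly bounded on $\{\|s\|\le M\}$ and stable at level $M$. If in addition $\|s\|\le M$ and $s$ is $L$-Lipschitz, then*
$$(\mathbb E_\omega[\ell^2])^{1/2}\le e^{\epsilon M/2}(3L+M^2).$$

Exactness needs neither a bound on the score nor a boundary condition, and $s$ need not be a gradient. The last inequality shows that the variance stays bounded as $\epsilon\to0$. For $d=1$, uniqueness holds if $v$ is instead uniform on $[-\epsilon,\epsilon]$.

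## 4 Lower bounds for exact objectives

We now show that the Poisson variable is needed by every stable loss, whatever divergence it is based on.

### 4.1 The number of evaluations limits growth

Suppose that a field is altered independently in many disjoint regions. Each query sees at most one alteration. This limits how fast the expected loss can grow when the probabilities of the alterations are continued to complex values.

**Lemma 1.** *(Growth bound) Consider a stable loss at level $M$. Let $A_1,\dots,A_n$ be disjoint measurable sets, and let $s_z$, $z\in\{-1,0,1\}^n$, be fields with $\|s_z\|\le M$. Suppose that $s_z(y)$ depends on $z$ only through $z_i$ when $y\in A_i$, and does not depend on $z$ when $y\notin\bigcup_iA_i$. Then for every $x$ and every $\nu=(\nu_{-1},\nu_0,\nu_1)\in\mathbb C^3$ with sum one,*
$$\Big|\sum_zS(x;s_z)\prod_{i=1}^n\nu_{z_i}\Big|\le\Psi(\|\nu\|_1).$$

The bound does not depend on $n$. On the other hand, properness makes the influence of one region on the loss in another equal to the reverse influence, up to the ratio of their densities. That ratio is the exponential of a line integral of the score. If the regions are far apart, it grows faster than Lemma 1 allows, so both influences must vanish.

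### 4.2 The optimal Poisson rate

Call a loss *$r$-local on $\mathcal P_m$* if the following holds for all $x_0$ and $\delta>0$: whenever $q,q'\in\mathcal P_m$ have the same score on the open ball $B(x_0,r+\delta)$, we have $S(x;s_q)=S(x;s_{q'})$ for almost every $x\in B(x_0,\delta)$.

The *reach* of the loss is the infimum of the $r$ for which it is $r$-local on some $\mathcal P_m$ with $0<m<M$. It measures how far from the data point the expected loss responds to small scores, and it plays the role of the step for a general loss.

**Theorem 2.** *(Cost of reach) Let a loss be stable at level $M$ and proper on $\mathcal P_M$, with $\tau<\infty$. For $0<m<M$, it is $r$-local on $\mathcal P_m$ whenever $r>2\tau/(M-m)$. Consequently,*
$$\tau\ \ge\ \frac M2\cdot\mathrm{reach}.\tag{6}$$
*The Poisson FD loss with $\lambda=\epsilon M/2$ has reach $\epsilon$ and attains equality.*

### 4.3 Impossibility with a bounded budget

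When $\tau=0$, Theorem 2 says that the expected loss depends only on arbitrarily small neighborhoods of the data point. SM has this property and is exact, but it uses a derivative. We show that no stable evaluation loss can take its place.

**Theorem 3.** *(No exact loss with bounded evaluations) Let $d\ge1$ and $M>0$. If a loss is stable at level $M$, proper on $\mathcal P_M$ and has $\tau=0$, then*
$$\mathcal J(s_q;p)=\mathcal J(s_p;p)\qquad\text{for all }p,q\in\mathcal P_M.$$
*In particular, no stable loss with a bounded number of evaluations is exact on $\mathcal P_M$.*

**Remark.** Suppose that $\ell$ is bounded and $\mathbb P(N\ge j)\le C\lambda^j/j!$ uniformly in $x$ and $s$. Then Eq. (2) gives $\tau\le\lambda$. An exact bounded loss therefore cannot satisfy such a tail bound for every $\lambda>0$: its number of evaluations cannot be lighter-tailed than every Poisson law.

## 5 Optimal order under a fixed budget

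Since $k$ evaluations cannot remove the bias, we ask how small they can make it. A *$k$-point stencil* is a family of losses
$$\ell_\epsilon=\epsilon^{-2}\,\Phi_\omega\big(\epsilon s(x+\epsilon\xi_1),\dots,\epsilon s(x+\epsilon\xi_k)\big).\tag{7}$$
The offsets $\xi_i(\omega)$ lie in the closed unit ball. The function $\Phi_\omega$ is smooth, and it and each of its derivatives are bounded on bounded sets, uniformly in $\omega$. The powers of $\epsilon$ make the family scale like SM under a change of units. Eq. (1) is a two-point stencil.

Let
$$\kappa=\mathbb E_\omega\sum_{i=1}^k\xi_i^\top\nabla_i\Phi_\omega(0).$$
This is the first-order response of $S(x;\cdot)$ at the zero field to the linear field $y\mapsto y-x$. It equals one for both SSM and Eq. (1). We call a stencil *nondegenerate* if $\kappa\neq0$, meaning that it detects the divergence term of SM.

We measure bias by the gradient of the population objective at the true score:
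$$\mathrm{bias}_\epsilon(M)=\sup_{p\in\mathcal P_M}\ \sup_{\|w\|\le1}\ \Big|\frac{d}{dt}\mathcal J_\epsilon(s_p+tw;p)\big|_{t=0}\Big|.$$
No bound on the derivatives of $s_p$ is imposed. The usual Taylor estimates for FD formulas therefore do not apply, and the bias of FD-SSMVR does not tend to zero in this uniform sense (Appendix B.2).

**Padé stencils.** Put $n=k-1$ and
$$P(z)=\sum_{j=0}^n\frac{(2n-j)!\,n!}{(2n)!\,j!\,(n-j)!}z^j,\qquad \varphi(z)=2\int_0^zP(t)\,dt=\sum_{j=1}^k\varphi_jz^j.$$
The ratio $P(z)/P(-z)$ is the diagonal Padé approximant of $e^z$ [1]. For $k\ge2$, toss a fair coin and, in the notation of Sec. 3, output either
$$\frac2{\epsilon^2}(a_0-\bar a)\qquad\text{or}\qquad\frac2{\epsilon^2}\sum_{j=2}^k\varphi_j\,a_0\cdots a_{j-1}.\tag{8}$$
Each branch makes at most $k$ evaluations, and each stays bounded as $\epsilon\to0$ when $s$ is bounded and Lipschitz. For $k=1$, output $2a_0/\epsilon^2$.

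**Theorem 4.** *(Optimal order) Let $d,k\ge1$ and $M>0$.*

*(i) The Padé stencil has $\kappa=1$, and for every $\epsilon>0$,*
$$\mathrm{bias}_\epsilon(M)\le C_kM^{2k-1}\epsilon^{2k-2},\qquad C_k=\frac{((k-1)!)^2}{(2k-2)!\,(2k-1)!}.$$

*(ii) For every nondegenerate $k$-point stencil there are $c,\eta_0>0$ such that, whenever $\epsilon M\le\eta_0$,*
$$\mathrm{bias}_\epsilon(M)\ge cM^{2k-1}\epsilon^{2k-2}.$$

Each additional evaluation thus gains exactly two orders. Appendix B.3 turns part (i) into an error bound for the learned field.

For $k=2$ we have $\varphi(z)=2z+z^2/2$. Pang et al. [19, Appendix B.7] apply this polynomial to energy differences as a naive reformulation of SSM. Its line-integral version turns out to have the optimal order among all two-point stencils.

## 6 Related work

For energy models, exact losses based on two evaluations include minimum probability flow [22] and conditional noise-contrastive estimation [5]. Poisson estimators of exponentials of integrals are standard in the simulation of diffusions [3]. Chen et al. [6] and Lam et al. [12] recently applied them to line integrals of a score, to perform accept–reject steps in *sampling*. Theorem 1 applies the same device to the objective of [22] for *training*, with an antithetic leading term as in [19]. The sampling results construct particular estimators, whereas Theorems 2–4 constrain whole classes of losses. We know of no earlier lower bounds of this kind.

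The representation of proper losses by supergradients of a concave function goes back to McCarthy [14] and Hendrickson and Buehler [9]. Dawid et al. [7] use the resulting symmetry of cross derivatives on discrete spaces, and our Eq. (10) is an integrated form of that symmetry. Parry et al. [20] and Ehm and Gneiting [8] classify proper losses that are assumed to depend on finitely many derivatives at the data point. In our setting queries may lie anywhere, and locality is a conclusion.

Lemma 1 adapts the polynomial method for decision trees [16] and the argument of Nacu and Peres [15] that a fast Bernoulli factory [11] computes an analytic function. The uniqueness argument for entire functions in Appendix A.3 is classical [4]. Higher-order FD formulas are also classical [17, 18]. They rely on smoothness of the function being differentiated, whereas Eq. (8) approximates the exponential relation between a score and a density ratio.

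## 7 Conclusion

Finite-difference score matching can be made exact at any fixed step with slightly more than two evaluations on average. No bounded number of evaluations suffices for a stable loss, and a $k$-point stencil can achieve uniform order $2k-2$ but no more.

The lower bounds concern losses that use one data point and one field, so they do not cover auxiliary networks or losses on pairs of samples. Theorem 4 is a worst-case statement, and a particular smooth density may have a smaller bias. We report no experiments, and the practical value of the new objectives remains to be tested.

## References

[1] G. A. Baker and P. Graves-Morris. *Padé Approximants*. Cambridge University Press, 2nd edition, 1996.

[2] A. Barp, F.-X. Briol, A. Duncan, M. Girolami, and L. Mackey. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.

[3] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

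[4] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[5] C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.

[6] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[7] A. P. Dawid, S. Lauritzen, and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 2012.

[8] W. Ehm and T. Gneiting. Local proper scoring rules of order two. *Annals of Statistics*, 2012.

[9] A. D. Hendrickson and R. J. Buehler. Proper scores for probability forecasters. *Annals of Mathematical Statistics*, 1971.

[10] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[11] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

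[12] K. H. Lam, T. Farghly, C. Williams, J. Yang, Y. W. Teh, and A. Doucet. Metropolis-adjusted diffusion models. arXiv:2605.09654, 2026.

[13] Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

[14] J. McCarthy. Measures of the value of information. *PNAS*, 1956.

[15] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[17] E. Isaacson and H. B. Keller. *Analysis of Numerical Methods*. Wiley, 1966.

[18] J. Stoer and R. Bulirsch. *Introduction to Numerical Analysis*. Springer, 3rd edition, 2002.

[19] T. Pang, K. Xu, C. Li, Y. Song, S. Ermon, and J. Zhu. Efficient learning of generative models via finite-difference score matching. *NeurIPS*, 2020.

[20] M. Parry, A. P. Dawid, and S. Lauritzen. Proper local scoring rules. *Annals of Statistics*, 2012.

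[21] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[22] J. Sohl-Dickstein, P. B. Battaglino, and M. R. DeWeese. New method for parameter estimation in probabilistic models: minimum probability flow. *Physical Review Letters*, 2011.

[23] Y. Song and S. Ermon. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

[24] Y. Song, S. Garg, J. Shi, and S. Ermon. Sliced score matching: a scalable approach to density and score estimation. *UAI*, 2019.

[25] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

## A Proofs

We call $(x,v)\mapsto(x+v,-v)$ the *reversal*. It preserves the product of Lebesgue measure and the law of $v$, and it changes the sign of $\Delta_s$ for every field $s$.

### A.1 Proof of Theorem 1

**Mean.** Given $x$ and $v$, the $a_i$ are independent with mean $\Delta=\Delta_s(x,v)$. They are bounded, because $s$ is bounded near $x$. By the symmetry of $v$, the variable $-\bar a$ has the same law as $a_0$ given $x$. Hence
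$$\mathbb E\Big[a_0-\bar a+\frac{a_0^2+\bar a^2}4\Big]=2\,\mathbb E\Delta+\tfrac12\mathbb Ea_0^2.$$
Moreover,
$$\mathbb Ec_1=\tfrac12\mathbb E\Delta^2-\tfrac12\mathbb Ea_0^2,\qquad \mathbb Ec_j=\frac{4\,\mathbb E(\Delta/2)^{j+1}}{(j+1)!}\quad(j\ge2).$$
The series $\mathbb E[c_K/\pi_K]=\sum_j\mathbb Ec_j$ converges absolutely. Adding the terms gives Eq. (3).

**Minimizer.** Put $w=s-s_p$. Since $p(x+v)=p(x)e^{\Delta_{s_p}}$, we have
$$p(x)e^{\Delta_s/2}=\sqrt{p(x)p(x+v)}\;e^{\Delta_w/2}.$$
Averaging the integral with its reversal replaces the last exponential by $\cosh(\Delta_w/2)$. The square root has integral at most one, so we may subtract the case $w=0$. This proves Eq. (5).

If Eq. (5) vanishes, continuity gives $\Delta_w(x,v)=0$ for all $x$ and all $|v|=\epsilon$. Let $\Gamma(y,y')=(y-y')^\top(w(y)-w(y'))$. Differentiating $\Delta_w(x+tv,v)$ in $t$ shows that $\Gamma$ vanishes on pairs at distance $\epsilon$.

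If $y_1+y_3=y_2+y_4$, comparing the coefficients of each $w(y_i)$ gives
$$\Gamma(y_1,y_3)+\Gamma(y_2,y_4)=\Gamma(y_1,y_2)+\Gamma(y_2,y_3)+\Gamma(y_3,y_4)+\Gamma(y_4,y_1).$$
For $d\ge2$, every segment of length $\sqrt3\epsilon$ is the long diagonal of a rhombus whose sides and short diagonal have length $\epsilon$. So $\Gamma$ also vanishes at distance $\sqrt3\epsilon$.

Thus, for each unit vector $e$, the continuous function $t\mapsto e^\top w(x+te)$ has two incommensurable periods and is constant. Its integral over $[0,\epsilon]$ is zero, so $w=0$. In the variant for $d=1$, divide $\Delta_w(x,v)=0$ by $v$ and let $v\to0$.

**Moments.** Let $\|s\|\le M$ and $\lambda=\epsilon M/2$, so that $|a_i|,|\bar a|\le2\lambda$. Then
$$\frac{|c_1|}{\pi_1}\le4\lambda e^\lambda,\qquad\frac{|c_j|}{\pi_j}\le\frac{4\lambda e^\lambda}{j+1}\quad(j\ge2).$$
So $\ell$ is bounded, and continuity in $s$ follows from Eq. (3).

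If $s$ is also $L$-Lipschitz, the terms of Eq. (4) other than the correction contribute at most $2L+M^2/2$. Since $|c_1|\le\frac14(4\lambda)(L\epsilon^2)$, the correction on $\{K=1\}$ is at most $Le^\lambda$. Since $\mathbb P(K\ge2)\le\lambda^2/2$, the correction on $\{K\ge2\}$ has $L^2$ norm at most
$$\frac{4\lambda e^\lambda}{3\epsilon^2}\cdot\frac\lambda{\sqrt2}=\frac{M^2e^\lambda}{3\sqrt2}.$$
The triangle inequality gives the stated bound. ∎

### A.2 Proof of Lemma 1

Fix $x$ and a seed for which all $3^n$ runs stop. Let $I(z)$ be the set of $i$ such that the run on $s_z$ queries $A_i$. Then $|I(z)|\le N$. If $z'$ agrees with $z$ on $I(z)$, the two runs coincide. The sets $\{z':z'_{I(z)}=z_{I(z)}\}$ therefore partition $\{-1,0,1\}^n$ into subcubes on which $\ell$, $N$ and $I$ are constant.

Put $R=\|\nu\|_1\ge1$ and $\bar\nu_j=|\nu_j|/R$. Both $\nu$ and $\bar\nu$ sum to one, so the free coordinates of a subcube can be summed out:
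$$\Big|\sum_z\ell\prod_{i=1}^n\nu_{z_i}\Big|=\Big|\sum_{\text{subcubes}}\ell\prod_{i\in I}\nu_{z_i}\Big|\le\sum_{\text{subcubes}}|\ell|R^N\prod_{i\in I}\bar\nu_{z_i}=\sum_z|\ell|R^N\prod_{i=1}^n\bar\nu_{z_i}.$$
After taking the expectation over $\omega$, the right side is an average of numbers bounded by $\Psi(R)$. ∎

### A.3 Proof of Theorem 2

Write $\langle f,g\rangle=\int fg\,dx$. For a positive multiple $\mu$ of a member of $\mathcal P_M$, let $S_\mu=S(\cdot;s_\mu)$ and $H(\mu)=\langle\mu,S_\mu\rangle$. Note that $|S_\mu|\le\sqrt V$.

These $\mu$ form a convex cone, because the score of a sum is a pointwise convex combination of the scores. Along a segment $\mu_t=(1-t)\mu_0+t\mu_1$, properness gives
$$H(\mu_{t'})\le\langle\mu_{t'},S_{\mu_t}\rangle=H(\mu_t)+(t'-t)\langle\mu_1-\mu_0,S_{\mu_t}\rangle.$$
So $t\mapsto H(\mu_t)$ is concave with a bounded supergradient, and
$$H(\mu_1)-H(\mu_0)=\int_0^1\langle\mu_1-\mu_0,S_{\mu_t}\rangle\,dt.\tag{9}$$

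**Step 1: a balance identity.** Let $q,q'\in\mathcal P_m$ have the same score on $B(x_0,r+\delta)$. Rescale $q'$ so that $\beta=q'-q$ vanishes on that ball. Take $\alpha\in C_c^\infty(B(x_0,\delta))$ small enough that $q+a\alpha$ is in the cone for all $a\in[0,1]$. Choose $\tau'$ and $\gamma$ with
$$2\tau<2\tau'<\gamma<(M-m)r.$$

Divide $\{\delta<|y-x_0|<\delta+r\}$ into $n$ open annuli $A_i$ of width $r/n$. Let $g_i$ be a smooth radial function that equals $\gamma/n$ on the inner side of $A_i$ and zero on its outer side, with $\nabla g_i$ supported in $A_i$ and $\|\nabla g_i\|\le M-m$. For $a,b\in[0,1]$ and $z\in\{-1,0,1\}^n$, put
$$\mu(a,b,z)=e^{\sum_iz_ig_i}\,(q+a\alpha+b\beta).$$
Checking the inner ball, the annuli and the exterior separately shows that $\mu(a,b,z)$ is in the cone. For fixed $a,b$, its score satisfies the hypotheses of Lemma 1. Define
$$F(z)=\int_0^1\langle\alpha,S_{\mu(a,1,z)}-S_{\mu(a,0,z)}\rangle\,da,\qquad G(z)=\int_0^1\langle\beta,S_{\mu(1,b,z)}-S_{\mu(0,b,z)}\rangle\,db.$$

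We have $\partial_a\mu=e^{\gamma\sum_iz_i/n}\alpha$ and $\partial_b\mu=\beta$. Compute
$$H(\mu(1,1,z))-H(\mu(0,1,z))-H(\mu(1,0,z))+H(\mu(0,0,z))$$
by Eq. (9), once along $a$ and once along $b$. The two results give
$$G(z)=e^{\gamma\sum_iz_i/n}F(z).\tag{10}$$

**Step 2: many thin annuli.** On the complex affine plane $\{\nu_{-1}+\nu_0+\nu_1=1\}$, let $F_n(\nu)=\sum_zF(z)\prod_i\nu_{z_i}$, and define $G_n$ in the same way. Lemma 1 gives
$$|F_n(\nu)|\le2\|\alpha\|_{L^1}\Psi(\|\nu\|_1),\qquad|G_n(\nu)|\le2\|\beta\|_{L^1}\Psi(\|\nu\|_1).$$
The function $\Psi$ is nondecreasing and finite on $[1,\infty)$, since $\tau<\infty$. By Montel's theorem, $F_n$ and $G_n$ converge locally uniformly along a subsequence to holomorphic functions $F_\infty$ and $G_\infty$.

For $t\in\mathbb C$, let $\nu(t)=(-t/2,\,1,\,t/2)$ and
$$Z_n=\sum_j\nu_j(t)e^{j\gamma/n}=1+t\sinh(\gamma/n).$$
For large $n$, Eq. (10) implies $G_n(\nu(t))=Z_n^nF_n(\nu^{(n)})$, where $\nu^{(n)}_j=\nu_j(t)e^{j\gamma/n}/Z_n$. Here $Z_n^n\to e^{\gamma t}$ and $\nu^{(n)}\to\nu(t)$.

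Since $\|\nu(t)\|_1=1+|t|$, the entire functions $f(t)=F_\infty(\nu(t))$ and $g(t)=G_\infty(\nu(t))$ satisfy
$$g(t)=e^{\gamma t}f(t),\qquad|f(t)|+|g(t)|\le Ce^{\tau'|t|}.$$

**Step 3: both functions vanish.** By Cauchy's estimates, $\hat f(\zeta)=\sum_jf^{(j)}(0)\zeta^{-j-1}$ is holomorphic for $|\zeta|>\tau'$. It equals $\int_0^\infty e^{-\zeta t}f(t)\,dt$ when $\operatorname{Re}\zeta$ is large. The same holds for $\hat g$. Hence $\hat f(\zeta)=\hat g(\zeta+\gamma)$ for large $\operatorname{Re}\zeta$.

The discs $|\zeta|\le\tau'$ and $|\zeta+\gamma|\le\tau'$ are disjoint, and the complement of their union is connected. So $\hat f(\zeta)$ and $\hat g(\zeta+\gamma)$ agree on that complement. Together they define an entire function that vanishes at infinity. Liouville's theorem gives $f\equiv0$.

The value $F_n(\nu(0))=F(0,\dots,0)$ does not depend on $n$. Thus
$$0=f(0)=\int_0^1\langle\alpha,S_{q'+a\alpha}-S_{q+a\alpha}\rangle\,da.$$
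Replace $\alpha$ by $\eta\alpha$, divide by $\eta$, and let $\eta\downarrow0$. The scores converge uniformly, so stability and dominated convergence give $\langle\alpha,S_{q'}-S_q\rangle=0$. Up to scaling, $\alpha$ was an arbitrary test function on $B(x_0,\delta)$, so the loss is $r$-local. Letting $m\downarrow0$ proves Eq. (6).

**Equality.** For the Poisson FD loss,
$$S(x;s_q)=\frac4{\epsilon^2}\,\mathbb E_v\Big[\sqrt{q(x+v)/q(x)}-1\Big],$$
which is $\epsilon$-local. Now let $r+\delta<\epsilon$ and $q\in\mathcal P_m$. Take $q'\propto qe^\psi$, where $\psi\ge0$ is a small bump that vanishes on $B(x_0,r+\delta)$ and is positive at a point at distance $\epsilon$ from $x_0$. Then $q'\in\mathcal P_m$, and $S(x;s_{q'})>S(x;s_q)$ for all $x$ near $x_0$. So the reach is $\epsilon$.

Finally, the loss is bounded and $N=2+K$, so $\tau\le\epsilon M/2$. Eq. (6) gives the reverse inequality. ∎

### A.4 Proof of Theorem 3

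Any two members of $\mathcal P_M$ lie in a common $\mathcal P_m$ with $m<M$. Since $\tau=0$, Theorem 2 and a countable covering by balls give:

**(L)** If $s_\mu=s_{\mu'}$ on an open set, then $S_\mu=S_{\mu'}$ almost everywhere on that set.

Fix $p,q\in\mathcal P_M$ and let $g=\log(q/p)$. We cut $g$ into steps of small height.

**Step 1: a staircase.** For $n\ge3$, take a smooth $\chi:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals one on $[1/n,1-1/n]$. For $\theta\in[0,1]$ and integers $|i|\le n^2$, let
$$\phi_i(t)=\int_{-\infty}^t\chi(nu-i-\theta)\,du,\qquad\phi=\sum_i\phi_i.$$
Then $0\le\phi_i\le1/n$ and $0\le\phi'\le1$. The finitely many closed sets $E_i=g^{-1}(\operatorname{supp}\phi_i')$ are disjoint.

Put $q_i=pe^{\phi_i(g)}$ and $\tilde q=pe^{\phi(g)}$. These functions are integrable, and their scores are pointwise convex combinations of $s_p$ and $s_q$. So they lie in the cone of Appendix A.3.

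Let $W=S_{\tilde q}-S_p$ and $W_i=S_{q_i}-S_p$. We have

- $s_{q_i}=s_p$ outside $E_i$;
- $s_{q_i}=s_{\tilde q}$ outside $\bigcup_{j\ne i}E_j$;
- $s_{\tilde q}=s_p$ outside $\bigcup_jE_j$.

By (L), it follows that $W_i=W1_{E_i}$ and $W=\sum_iW_i$ almost everywhere.

Properness with data density proportional to $q_i$ gives $\langle q_i,W_i\rangle\le0$. Therefore
$$\langle p,W_i\rangle\le\langle p-q_i,W_i\rangle\le2\sqrt V\,(e^{1/n}-1)\int_{E_i}p.$$
Summing over $i$, we obtain for every $\theta$
$$\mathcal J(s_{\tilde q};p)-\mathcal J(s_p;p)\le2\sqrt V\,(e^{1/n}-1).\tag{11}$$

**Step 2: the queries rarely detect the staircase.** Draw $\theta$ uniformly. We have $s_{\tilde q}(y)=s_q(y)$ whenever $\phi'(g(y))=1$. For a fixed $y$ and $n>|g(y)|+1$, this condition fails with probability at most $2/n$.

For almost every $(x,\omega)$, the run on $s_q$ queries finitely many points. If $s_{\tilde q}$ agrees with $s_q$ at all of them, the two runs coincide. By dominated convergence, the probability $\delta_n$ that the runs differ, taken over $x\sim p$, $\omega$ and $\theta$, tends to zero. The Cauchy–Schwarz inequality gives
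$$\big|\mathbb E_\theta\mathcal J(s_{\tilde q};p)-\mathcal J(s_q;p)\big|\le2\sqrt{V\delta_n}\to0.$$
With Eq. (11), this yields $\mathcal J(s_q;p)\le\mathcal J(s_p;p)$. Properness gives the reverse inequality. ∎

### A.5 Proof of Theorem 4(i)

Since $\varphi_1=2$, the computation in Appendix A.1 shows that the stencil has mean $S(x;s)=\epsilon^{-2}\mathbb E_v\varphi(\Delta_s)$. Its linear part gives $\kappa=2\mathbb Eu_0=1$.

The classical Padé remainder formula [1] states that
$$e^zP(-z)-P(z)=\frac{(-1)^nz^{2n+1}}{(2n)!}\int_0^1u^n(1-u)^ne^{uz}\,du.\tag{12}$$
Write $\Delta=\Delta_{s_p}$. The derivative in the definition of the bias is $2\epsilon^{-2}\mathbb E_p\mathbb E_v[P(\Delta)\Delta_w]$. Averaging with the reversal turns it into
$$\epsilon^{-2}\,\mathbb E_p\mathbb E_v\big[\big(P(\Delta)-e^\Delta P(-\Delta)\big)\Delta_w\big].\tag{13}$$
We have $|\Delta|\le\epsilon M$ and $|\Delta_w|\le\epsilon$. Hölder's inequality gives
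$$\mathbb E_pe^{u\Delta}=\int p(x)^{1-u}p(x+v)^u\,dx\le1\qquad(0\le u\le1).$$
Substituting Eq. (12) into Eq. (13) and using $\int_0^1u^n(1-u)^n\,du=(n!)^2/(2n+1)!$ gives the bound. ∎

### A.6 Proof of Theorem 4(ii)

Rescaling space by $\epsilon$ gives $\mathrm{bias}_\epsilon(M)=\epsilon^{-1}\mathrm{bias}_1(\epsilon M)$, so we set $\epsilon=1$. If the claim fails, then $\mathrm{bias}_1(\eta_j)=o(\eta_j^{2k-1})$ along some sequence $\eta_j\to0$. We deduce that $\kappa=0$.

**Step 1: vanishing Taylor coefficients.** For $g,h\in C_c^\infty(\mathbb R^d)$, let
$$\rho(g,h)=\int e^{g(x)}\,\partial_tS(x;\nabla g+t\nabla h)\big|_{t=0}\,dx.$$
The integrand has compact support. Take a cube $Q$ containing the 2-neighborhood of both supports, and extend $g,h$ from $Q$ to periodic functions $\bar g,\bar h$.

If $\|\nabla g\|<\eta$, the density $p_\theta\propto\exp(\bar g-\sqrt{1+\theta^2|x|^2})$ lies in $\mathcal P_\eta$ for small $\theta>0$. As $\theta\to0$, its score tends uniformly to $\nabla\bar g$. Also, by Riemann summation over the translates of $Q$, the $p_\theta$-mean of a continuous periodic function $f$ tends to $\int_Qfe^g/\int_Qe^g$. Using the direction $\nabla\bar h$ in the definition of the bias, we get
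$$|\rho(g,h)|\le\mathrm{bias}_1(\eta)\,\|\nabla h\|\int_Qe^g.\tag{14}$$

So the smooth function $t\mapsto\rho(tg,h)$ is $o(t^{2k-1})$ along $t_j=\eta_j/(1+\|\nabla g\|)$. Its Taylor coefficients at zero therefore vanish up to order $2k-1$, for all $g$ and $h$.

For a finite family $I$ of test functions, define
$$D_I(x)=\Big(\prod_{g\in I}\partial_{t_g}\Big)S\Big(x;\sum_{g\in I}t_g\nabla g\Big)\Big|_{t=0}.$$
Polarization and the product rule give, for every family $J$ with $|J|\le2k-1$ and every further test function $h$,
$$\sum_{I\subseteq J}\int\Big(\prod_{g\in J\setminus I}g\Big)D_{I\cup\{h\}}\,dx=0.\tag{15}$$

**Step 2: nested shells.** A *shell* is a smooth radial function, together with an interval $[r_1,r_2]\subset(0,\infty)$, such that the function equals one for $|x|\le r_1$ and zero for $|x|\ge r_2$. We only use families of shells whose intervals are disjoint, ordered from the inside outward. They have two properties.

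- The product of a nonempty family is its innermost member.
- $D_I=0$ if $|I|>k$. Indeed, each query meets the gradient of at most one shell, so for fixed $x$ and $\omega$ the loss depends on at most $k$ of the variables $t_g$.

For a family $I\cup\{\sigma\}$ with $\sigma\notin I$, put $\Lambda(I;\sigma)=\int\sigma D_I\,dx$.

Let $C=\{c_1,\dots,c_k\}$ be listed from the inside outward. Let $O$ consist of at most $k-1$ shells outside $c_k$, and let $h$ be one more shell in any position. Define
$$T(O)=\sum_{j=1}^k\ \sum_{E\subseteq\{c_{j+1},\dots,c_k\}}\Lambda\big(O\cup\{h,c_1,\dots,c_{j-1}\}\cup E;\ c_j\big).\tag{16}$$

Apply Eq. (15) with $J=O\cup C$. The terms with $I\supseteq C$ vanish by the second property. In every other term, the product over $J\setminus I$ is the first $c_j$ missing from $I$. Hence $\sum_{O'\subseteq O}T(O')=0$. The same holds with $O$ replaced by any of its subsets, so induction on $|O|$ gives $T(O)=0$.

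**Step 3: a triangular system.** Say that $(I;\sigma)$ has type $(a,b)$ if $a$ members of $I$ are outside $\sigma$ and $b$ are inside. We claim that $\Lambda(I;\sigma)=0$ whenever $a\ge1$.

This is clear if $a+b>k$. For the remaining types we use downward induction on $a$ and, for fixed $a$, downward induction on $b$.

*Case $b\ge1$.* Let $O$ be the $a\le k-1$ outer members of $I$. Name the inner members $c_1,\dots,c_{b-1},h$ from the inside outward. Put $c_b=\sigma$, and insert new shells $c_{b+1},\dots,c_k$ in the gap between $\sigma$ and $O$.

In Eq. (16), a term with $E\ne\emptyset$ or $j<b$ has at least $a+1$ outer members, so it vanishes. The other terms have type $(a,j)$ with $j\ge b$, and those with $j>b$ vanish. The only remaining term is $\Lambda(I;\sigma)$, which is therefore zero.

*Case $b=0$.* Let $h$ be the innermost member of $I$, and let $O=I\setminus\{h\}$. Put $c_1=\sigma$, and insert $c_2,\dots,c_k$ between $\sigma$ and $h$.

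Terms with $E\neq\emptyset$ again have at least $a+1$ outer members. The other terms have type $(a,j-1)$ and vanish for $j\ge2$. So the term $j=1$, which is $\Lambda(I;\sigma)$, is zero. This proves the claim.

**Step 4: degeneracy.** The claim for type $(1,0)$ says that $\int\sigma D_{\{h\}}=0$ for every shell $\sigma$ inside $h$. Take $\sigma\ge0$ and shrink its support to the origin. Since $D_{\{h\}}$ is continuous, every shell $h$ satisfies
$$0=D_{\{h\}}(0)=\mathbb E_\omega\sum_i\nabla h(\xi_i)^\top\nabla_i\Phi_\omega(0).$$
Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Choose shells with $h(y)=1+\chi(|y|/\delta)|y|^2/2$ for $|y|\le2$. As $\delta\to0$, we have $\nabla h(y)\to y$ uniformly on the unit ball. Hence $\kappa=0$, a contradiction. ∎

## B Extended conclusions

### B.1 The role of the assumptions in Theorem 3

**Stability cannot be dropped.** Let $Y_j=2^j\epsilon^{-2}v^\top(s(x+2^{-j}v)-s(x))$ for $j\ge0$, and let $Y_{-1}=0$. Following the debiasing method of [21], draw $j$ with probability $2^{-j-1}$ and output
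$$2^{j+1}(Y_j-Y_{j-1})+\frac{(v^\top s(x))^2}{2\epsilon^2}.$$
This uses three evaluations, and for smooth $s$ its mean telescopes to the mean SSM loss. However, its steps are arbitrarily small. It multiplies errors in the returned values by a factor of order $4^j$, which has infinite mean.

**A single data point is essential.** Kernel Stein discrepancies [2, 13] use two evaluations and no derivative of $s$, but each term involves two independent data points.

**Smoother data do not rescue a stencil.** Fix $\epsilon$ and $j$. The densities used in Appendix A.6 have scores that tend to zero in $C^j$. If the gradient of the objective vanished at $s_p$ for all $p$ whose score is small in $C^j$, then $\rho(tg,h)=0$ for small $t$, and the same proof would give $\kappa=0$.

### B.2 The uniform bias of FD-SSMVR

Take Eq. (1) with $\epsilon=1$, so that $v$ is a uniform unit vector. Then $\rho(0,g)=0$, and
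$$\partial_t\rho(tg,g)\big|_{t=0}=\mathbb E_v\int\Big[g(x)\,v^\top\nabla g(x+v)+\frac1{4d}|\nabla g(x+v)+\nabla g(x-v)|^2\Big]dx.$$
By Plancherel's theorem, this quadratic form in $g$ has the Fourier multiplier
$$\mathbb E_v\Big[\frac{|\zeta|^2}d\cos^2(v^\top\zeta)-(v^\top\zeta)\sin(v^\top\zeta)\Big]=-\frac{d+4}{2d^2(d+2)}|\zeta|^4+O(|\zeta|^6).$$
It is therefore nonzero for a sufficiently wide bump $g$. Eq. (14) and rescaling give $\mathrm{bias}_\epsilon(M)\ge c_dM$ for small $\epsilon M$, with $c_d>0$. This is compatible with [19], where the functions are held fixed as $\epsilon\to0$.

### B.3 Error of the field learned by a Padé stencil

Let $k\ge2$, $\epsilon M\le1$ and $p\in\mathcal P_M$. Define the error
$$\mathcal E(s)=\epsilon^{-1}\big(\mathbb E_p\mathbb E_v\Delta_{s-s_p}^2\big)^{1/2},$$
whose square is a segment-averaged form of the sliced Fisher divergence.

The $j$-th coefficient of $P$ lies in $[0,2^{-j}/j!]$, and the linear one equals $1/2$. So $\varphi''=2P'\ge2-\sqrt e>1/3$ on $[-1,1]$. For $\|s\|\le M$, Taylor's theorem, Eqs. (12)–(13) and the Cauchy–Schwarz inequality give
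$$\mathcal J_\epsilon(s;p)-\mathcal J_\epsilon(s_p;p)\ge\tfrac16\mathcal E(s)^2-e\,C_kM^{2k-1}\epsilon^{2k-2}\,\mathcal E(s).$$
Hence every such field whose objective is no larger than that of $s_p$ satisfies $\mathcal E(s)\le6e\,C_kM^{2k-1}\epsilon^{2k-2}$.
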